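# Towards Reliable LLM Evaluation at Any Temperature: The Sharp Threshold for Selection-Aware Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated splitting corrects the winner's curse in adaptive benchmarking by choosing among artifacts on some items and evaluating the choice on others. Zhang et al. proved a central limit theorem and bootstrap validity for one such protocol, SIREN, with a fixed shortlist, a fixed number of splits and a smooth selector. We determine how far these guarantees extend. Consider $M$ items, scoring subsets of size $m$, $K$ artifacts and softmax temperature $\tau\in[0,1]$, where $\tau=0$ is hard argmax. For every balanced split design, the error of the item-level linearization is at most of order
$$\delta=\frac{\min\{\tau^{-2},m\}}{\sqrt M}\,\min\Big\{1,\ \tau\log K+\sqrt{\tfrac{\log K}{m}}\Big\},$$
and this order is attained. If $\delta\to0$, Gaussian approximation and a multiplier bootstrap are valid without any margin condition, and the comparison grid may grow exponentially in a power of $1/\delta$. If $\delta\not\to0$, both fail on explicit score laws, for SIREN and for every estimator with the same error rate. For proportional splits, the necessary and sufficient condition is $\tau\gg\min\{M^{-1/4},M^{-1/2}\log K\}$. For hard argmax, it is $m\ll\max\{\sqrt M,M/\log K\}$. On both sides of the threshold, SIREN attains the minimax estimation rate.

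## 1 Introduction

A language model is often benchmarked after a tuner has searched over prompts, demonstrations or programs. The tuner leaves a shortlist of deployable *artifacts*, and the best observed score on that list overstates future performance. The SIREN protocol of Zhang et al. [1] addresses this by splitting an independent evaluation pool several times. One part of each split sets weights on the artifacts, and the other evaluates the weighted choice.

The main theorem of [1] linearizes the resulting estimator, with one summand per item, and derives a Gaussian limit. It fixes the numbers of artifacts, splits, systems and budgets, and it requires bounded selector derivatives. For softmax, this keeps the temperature away from zero. The restriction matters: at the default $\tau=1$, no artifact receives more than $e$ times the weight of another, so the rule being evaluated is far from deploying the winner. At the other extreme, the simulations in [1] show undercoverage for hard argmax.

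Other available results do not locate the boundary between these cases. Cross-validated softmax statistics are asymptotically normal in any dimension when $\tau\gg M^{-1/2}$, around a data-dependent center [2, 3]. SIREN has a nonrandom target, so the variation in the quality of the selected artifact also enters its error. General limit theorems for nonrandom targets [4, 5] give sufficient stability conditions. Bounds for high-order $U$-statistics [6] concern averages over all small subsets. Appendix A gives a fuller comparison.

We show that one index $\delta$, computable before any item is scored, decides whether selection-aware Gaussian inference is uniformly valid.

**Key contributions.**

- We bound all moments of the linearization error in finite samples, for any shortlist size, number of splits and temperature. A matching lower bound identifies its worst-case order as $\delta$.
- We prove that the original SIREN bootstrap is valid for proportional splits whenever $\delta\to0$. A derivative-free version covers small scoring subsets and hard argmax. Both give simultaneous bands on growing grids.
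- We prove that $\delta\to0$ is necessary for asymptotic normality and for the consistency of any bootstrap. In particular, $\tau\gg M^{-1/2}$ does not suffice for this target. The condition that is uniform in $K$ is $\tau\gg M^{-1/4}$.
- We find the minimax rate for the target at every temperature and show that SIREN attains it.

## 2 Problem formulation

As in [1], we condition on the completed tuning stage and on a split design chosen independently of the items. A *cell* is a system–budget pair. We describe one cell and suppress its index.

The item records $X_1,\dots,X_M$ are i.i.d. and include all execution randomness. The shortlist has $K\ge2$ artifacts. In split $r$, item $i$ supplies a score vector $Z^S_{ir}\in[0,1]^K$ if it is used for selection, and $Z^T_{ir}\in[0,1]^K$ if it is held out. These vectors are functions of $X_i$ with a common law $P$ and mean $\mu$. Dependence across artifacts, splits and cells within an item is unrestricted. We speak of a *single score table* when $Z^S_{ir}=Z^T_{ir}=Z_i$ for all $r$.

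With $\beta=1/\tau$, the selector is $g_k(s)=e^{\beta s_k}/\sum_l e^{\beta s_l}$. For $\tau=0$ we set $\beta=\infty$ and let $g(s)$ be uniform on the maximizers of $s$. Let $S$ be the mean of $m$ independent draws $Z_1,\dots,Z_m$ from $P$, and put
$$f(s)=\mu^\top g(s),\qquad q=\mathbb E g(S),\qquad \theta=\mathbb E f(S).$$
The target $\theta$ is the fresh-data performance of selecting with $m$ items and then deploying. It equals the conditional reporting target of [1].

Our results depend on three numbers:
$$b=\min\{\max(\beta,1),\sqrt m\},\qquad \rho=\min\Big\{1,\tau\log K+\sqrt{\tfrac{\log K}{m}}\Big\},\qquad \delta=\frac{b^2\rho}{\sqrt M}.\tag{1}$$
Informally, $1/b$ is the smallest score gap that the selection step can resolve, and $\rho$ bounds its regret up to a constant. The target can then have curvature of order $b^2\rho$. The index $\delta$ compares the resulting quadratic error $b^2\rho/M$ with $M^{-1/2}$.

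## 3 SIREN at any temperature

### 3.1 Protocol

Split $r\le R$ has a scoring set $D_r$ of size $m\ge2$ and a disjoint held-out set $E_r$ of size $\ell$. Let $S_r$ and $T_r$ be the mean score vectors on these sets. For weights $\omega_r\ge0$ with sum one, the SIREN estimator is
$$\widetilde\theta=\sum_r\omega_r\,g(S_r)^\top T_r .$$
It is unbiased for $\theta$. Define the inclusion frequencies
$$\pi_i=\sum_r\omega_r\mathbf 1\{i\in D_r\},\qquad \pi_i'=\sum_r\omega_r\mathbf 1\{i\in E_r\},\qquad \pi_{ij}=\sum_r\omega_r\mathbf 1\{i,j\in D_r\}.$$

**Assumption 1 (Balanced design).** For some $\kappa\ge1$, we have $\ell\ge M/\kappa$ and $\pi_{ij}\le\kappa m^2/M^2$ for all $i\ne j$.

Every design with $m,\ell\ge cM$ satisfies this with $\kappa=c^{-2}$, whatever $R$ is. This includes all designs in [1]. For smaller $m$, take $R\ge9(M/m)^2\log M$ independent uniform splits with equal weights. Chernoff's bound and a union bound give $\max\pi_{ij}\le2m^2/M^2$ with probability at least $1-1/M$.

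The item-level contributions are defined without differentiating the selector:
$$u(z)=m\{\mathbb E[f(S)\mid Z_1=z]-\theta\},\qquad v(z)=q^\top(z-\mu),$$
$$\psi_i=\sum_r\omega_r\Big[\frac Mm\mathbf 1\{i\in D_r\}\,u(Z^S_{ir})+\frac M\ell\mathbf 1\{i\in E_r\}\,v(Z^T_{ir})\Big].\tag{2}$$
They are independent and centered. Write $\sigma^2=M^{-1}\sum_i\mathbb E\psi_i^2$.

### 3.2 Bootstrap

We use two estimates of $\psi_i$.

*Derivative contributions* apply when $m\ge M/\kappa$ and $\tau>0$. They are the ones proposed in [1]:
$$\widehat\psi_i=\sum_r\omega_r\Big[\frac Mm\mathbf 1\{i\in D_r\}\,T_r^\top Dg(S_r)(Z^S_{ir}-S_r)+\frac M\ell\mathbf 1\{i\in E_r\}\,g(S_r)^\top(Z^T_{ir}-T_r)\Big].\tag{3}$$

*Swap contributions* apply to a single score table when $m\le M/3$, at any $\tau\ge0$. For an $m$-set $D$ with mean score vector $S_D$ and an item $j\notin D$, consider $g(S_D)^\top Z_j$. Let $Y_i^S$, $Y_i^T$ and $Y_i^0$ be its averages over the pairs $(D,j)$ with $i\in D$, with $i=j$, and with $i\notin D\cup\{j\}$, respectively. Set
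$$\widehat u_i=m(Y_i^S-Y_i^0),\qquad \widehat v_i=Y_i^T-Y_i^0,\qquad \widehat\psi_i=\frac{M\pi_i}m\widehat u_i+\frac{M\pi_i'}\ell\widehat v_i.\tag{4}$$
Each average may be replaced by a Monte Carlo mean over $Mm^2$ independent pairs. The computation then takes polynomial time and needs no further model calls.

In either case, the multiplier statistic is
$$G^*=M^{-1/2}\sum_i N_i\big(\widehat\psi_i-\bar{\widehat\psi}\big),$$
where $\bar{\widehat\psi}$ is the average contribution and the $N_i$ are independent standard normals shared by all cells.

### 3.3 Theoretical guarantees

Assumption 1 is in force throughout. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\kappa$. In the lower bounds, $b,\rho,\delta$ are computed from $K$, and the shortlist may contain at most $K$ artifacts.

**Theorem 1 (Sharp selection-aware linearization).** *For all $P,K,\tau,R$ and all $p\ge2$,*
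$$\Big\|\sqrt M(\widetilde\theta-\theta)-\frac1{\sqrt M}\sum_i\psi_i\Big\|_p\le Cp^7\delta.\tag{5}$$
*Conversely, there is a universal $b_0$ such that, whenever $b\ge b_0$, some single score table satisfies*
$$\inf_{\phi_1,\dots,\phi_M}\Big\|\sqrt M(\widetilde\theta-\theta)-\sum_i\phi_i(X_i)\Big\|_2\ge c\delta.\tag{6}$$

Thus no other choice of item-level summands improves the order of the remainder.

Now suppose that $d$ quantities are reported. Each is a cell, or a pre-specified contrast of cells whose coefficients have absolute sum at most two. Cells may differ in $K$ and $\tau$, and $\delta$ denotes their largest index. Stack the scaled errors, contributions and multiplier statistics as $\mathbf Z,\boldsymbol\Psi_i,\mathbf G^*\in\mathbb R^d$. Let $\mathbf G\sim N(0,\Omega)$, where $\Omega=M^{-1}\sum_i\mathbb E\boldsymbol\Psi_i\boldsymbol\Psi_i^\top$.

**Theorem 2 (CLT and multiplier bootstrap validity).** *Suppose $\min_j\Omega_{jj}\ge\sigma_0^2$ with $\sigma_0\in(0,1]$, and put $\varepsilon=\delta\log^9(8d)/\sigma_0$. With suprema over axis-parallel rectangles,*
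$$\sup_{\mathcal A}|\mathbb P(\mathbf Z\in\mathcal A)-\mathbb P(\mathbf G\in\mathcal A)|\le C\varepsilon^{1/4}.$$
*For either (3) or (4), in its stated range, with probability at least $1-C\varepsilon^{1/4}$,*
$$\sup_{\mathcal A}|\mathbb P(\mathbf G^*\in\mathcal A\mid\text{data})-\mathbb P(\mathbf Z\in\mathcal A)|\le C\varepsilon^{1/4}.$$
*The simultaneous band based on a conditional quantile of $\|\mathbf G^*\|_\infty$ has coverage error at most $C\varepsilon^{1/4}$.*

Neither $\Omega$ nor the selected weights need to converge. On a fixed grid with variances bounded below, the only requirement is $\delta\to0$. The next result shows that this requirement cannot be weakened.

**Theorem 3 (Necessity of the threshold).** *Let $m,\ell,K,\tau$ and the design vary along a sequence $M\to\infty$, with $\kappa$ fixed and $\inf\delta>0$. For large $M$ there are single-table laws $P_{M,x}$, $|x|<1$, all with $\sigma^2\ge1/64$, such that the SIREN error is $O_{\mathbb P}(\delta/\sqrt M)$ under $P_{M,0}$. Let $\widehat\theta$ be any estimator with this error rate under $P_{M,0}$.*

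*(a) There is $t\in\mathbb R$ such that, under $P_{M,t/\sqrt M}$, no constants $s_M>0$ make $(\widehat\theta-\theta)/s_M$ converge in law to $N(0,1)$.*

*(b) For every data-based estimate of the distribution function of $\widehat\theta-\theta$, there is $t\in\mathbb R$ such that its Kolmogorov error does not tend to zero in probability under $P_{M,t/\sqrt M}$.*

Some restriction on the error rate is needed, because adding enough Gaussian noise makes any estimator asymptotically normal.

Beyond the threshold, the point estimator remains rate-optimal.

**Theorem 4 (Minimax rate).** *For all $m,K,\tau$, with suprema over score laws on at most $K$ artifacts,*
$$\frac{c\,b\rho}{\sqrt M}\le\inf_{\widehat\theta}\sup_P\|\widehat\theta-\theta\|_2\le\sup_P\|\widetilde\theta-\theta\|_2\le\frac{C\,b\rho}{\sqrt M}.$$
*For a suitable $C$, the interval $\widetilde\theta\pm Cb\rho/\sqrt M$ has coverage at least 95% under every $P$. Every interval with that coverage has worst-case expected length at least $cb\rho/\sqrt M$.*

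## 4 Consequences for benchmark design

The theorems answer three practical questions. The first two answers concern a fixed grid with variances bounded below.

### 4.1 RQ1: How small can the temperature be?

Let $m\asymp M$. For $1\le\beta\le\sqrt m$, (1) gives $\delta\asymp\beta\min\{\beta,\log K\}/\sqrt M$. For $\beta>\sqrt m$, the index is bounded away from zero. The CLT and bootstrap of [1] therefore hold uniformly over score laws if and only if
$$\tau\gg\min\Big\{M^{-1/4},\ \frac{\log K}{\sqrt M}\Big\}.$$
A fixed shortlist permits $\tau\gg M^{-1/2}$, and a polynomially large one costs a logarithm. Once $\tau\gg M^{-1/4}$, the shortlist can be arbitrarily large.

### 4.2 RQ2: Can hard argmax be used without a margin condition?

At $\tau=0$ we have $\delta=\min\{m,\sqrt{m\log K}\}/\sqrt M$. Gaussian inference is therefore uniformly valid if and only if
$$m\ll\max\{\sqrt M,\ M/\log K\},$$
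and the swap contributions implement it. The target refers to selection with $m$ items, so the choice of $m$ is part of the reporting rule. With half splits, no bootstrap is uniformly consistent, even for $K=2$. That is the setting in which Study B of [1] observes undercoverage.

### 4.3 RQ3: Does smoothing make the target easier to estimate?

It can make the target harder. Take $m\asymp M$ and $\log K\le\sqrt M$. Theorem 4 gives the following rates.

| Temperature | Minimax root mean squared error |
|---|---|
| $\tau=1$ | $M^{-1/2}$ |
| $\tau=M^{-1/2}$ | $M^{-1/2}\log K$ |
| $\tau=0$ | $M^{-1/2}\sqrt{\log K}$ |

## 5 Conclusion

The index $\delta$ gives the worst-case size of the nonlinear part of SIREN and the boundary of uniformly valid Gaussian inference. The valid region contains vanishing temperatures, unrestricted shortlists, and hard selection on small scoring subsets. The lower bounds are worst-case statements, so a particular benchmark may behave better. We have not optimized the constants, the logarithmic powers or the exponent $1/4$ in Theorem 2. As in [1], all guarantees are conditional on the completed search.

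## Appendix A. Related works

Inference after selection is the closest subject. The protocol, target and contributions (3) are due to [1]. The use of dimension-free softmax stability comes from Zhang, Lee and Lei [2]; see also [3]. Their random centering removes the fluctuation of the selected rule's population value. That fluctuation is the source of the dependence on $K$ in (1). Other works target the optimal value [10] or the value of the realized winner [11]. Shah and Li [12] study the cost of unbiased holdout evaluation for best-of-$N$ selection.

A second subject is the distribution of resampled evaluation scores. Limits for the performance of the fitted rules appear in [7, 8], and non-Gaussian limits for close competitors appear in [9]. Austern and Zhou [4] and O'Connell and Speiser [5] center at expected performance. Formula (2) is the Hájek projection, which [5] writes in the same two-role form.

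That subsampling smooths hard decisions is familiar from bagging [13], and limit theory for subsampled statistics of growing order appears in [14, 6]. For the complete design with $m\log(dM)\le cM$, the bound of [6] and a regret estimate control our term $A_r$ under hard selection, with better logarithmic factors. Our upper bound also covers any fixed balanced design, proportional splits and the gain from a positive temperature. The contributions (4) are relatives of the infinitesimal and delete-$d$ jackknives [15, 16].

A third subject is irregular estimation. The characteristic-function argument for Theorem 3(b) follows the method of van der Vaart [17] and Hirano and Porter [18]. Beran [19] connects bootstrap success with local equivariance. The ingredient added here is a score family on which the first-order selection effect vanishes while the curvature has its largest possible order, $b^2\rho$.

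## Appendix B. Proofs for Section 3

### B.1 Formal setup and standard inequalities

We first analyze one split and then aggregate over the design. Next come the bootstrap results, and finally the lower bounds.

Definition (1) gives $b\rho\ge\log2$ and $1\le b\le\sqrt M$. Also $\sum_{j\ne i}\pi_{ij}=(m-1)\pi_i$. Hence
$$M^{-1/2}\le b/\sqrt M\lesssim\delta\le b\rho,\qquad \pi_i\le2\kappa m/M.\tag{7}$$

We use four standard results, for $p\ge2$.

- **Rio [20].** Real martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$.
- **Burkholder [21].** For Hilbert-space-valued martingale differences, each of $\|\sum d_i\|_p$ and $\|(\sum|d_i|^2)^{1/2}\|_p$ is at most $p-1$ times the other.
- **Bernstein.** Independent centered variables with $|Y_i|\le a$ satisfy $\|\sum Y_i\|_p\lesssim(p\sum\mathbb EY_i^2)^{1/2}+pa$.
- **Nazarov [24].** A centered Gaussian vector in $\mathbb R^n$ with unit variances satisfies $\mathbb P(G\le y+h\mathbf 1)-\mathbb P(G\le y)\lesssim h\sqrt{\log(2n)}$ for all $y$ and $h>0$.

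Let $\Delta_iF=F-\mathbb E[F\mid X_k,\,k\ne i]$. Call $F$ *degenerate* if $\mathbb E[F\mid X_i]=0$ for every $i$. For bounded degenerate $F$,
$$F=\sum_id_i,\qquad d_i=\mathbb E[\Delta_iF\mid X_{\le i}]=\sum_{j<i}d_{ij},\qquad d_{ij}=\mathbb E[\Delta_i\Delta_jF\mid X_{\le j},X_i].\tag{8}$$
The first sum is the Doob decomposition. The second is the Doob decomposition of $d_i$ given $X_i$, and it starts from $\mathbb E[d_i\mid X_i]=0$.

### B.2 Selected split-level expansion

Write $\mu_*=\max_k\mu_k$ and
$$H=\min\{1,\ \tau\log K+2\|S-\mu\|_\infty+4/m\}.$$

**Lemma 1 (Regret controls the derivatives).** *We have $\|H\|_p\lesssim\sqrt p\,\rho$. If $\|s-S\|_\infty\le2/m$, then $0\le\mu_*-f(s)\le H$. If also $\tau>0$, then for vectors $w,h,h'$ of sup norm at most one,*
$$|Df(s)[h]|\le2\beta H,\qquad |D^2f(s)[h,h']|\le8\beta^2H,\qquad |w^\top Dg(s)h|\le2\beta.$$
*The last bound holds for every $s$.*

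*Proof.* Hoeffding's inequality and a union bound show that $\|S-\mu\|_\infty$ has $L^p$ norm at most $C\sqrt{(p+\log K)/m}$. This gives the first claim.

The vector $g(s)$ maximizes the weighted score plus $\tau$ times entropy. Hence $g(s)^\top s\ge\max_ks_k-\tau\log K$, and so $\mu_*-f(s)\le\tau\log K+2\|s-\mu\|_\infty$. This gives the second claim.

Regard $w,h,h'$ as random variables on $\{1,\dots,K\}$ under $g(s)$. The first derivative of $w^\top g(s)$ is $\beta\operatorname{Cov}(w,h)$. The second is $\beta^2$ times the mixed third central moment of $w,h,h'$. They are therefore bounded by $\beta$ and $4\beta^2$ times the mean absolute deviation of $w$. That deviation is at most $2$. For $w=\mu$, it is at most $2(\mu_*-f(s))$. ∎

Each split has the exact decomposition
$$g(S_r)^\top T_r-\theta=\frac1m\sum_{i\in D_r}u(Z^S_{ir})+\frac1\ell\sum_{i\in E_r}v(Z^T_{ir})+A_r+B_r,\tag{9}$$
where
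$$A_r=f(S_r)-\theta-\frac1m\sum_{i\in D_r}u(Z^S_{ir}),\qquad B_r=(g(S_r)-q)^\top(T_r-\mu).$$
The term $A_r$ is degenerate by the definition of $u$. The term $B_r$ is degenerate because its centered factors depend on disjoint sets of items.

**Lemma 2 (Split-level bounds).**
$$\sup|u|\lesssim b^2\rho,\qquad\|u(Z)\|_2\lesssim b\rho,\qquad\|A_r\|_p\lesssim\frac{p^{3/2}b^2\rho}m,\qquad\|B_r\|_p\lesssim\frac{pb}{\sqrt{m\ell}}.$$

*Proof.* We use the identity $u(z)=m\,\mathbb E[f(S+(z-Z_1)/m)-f(S)]$.

Suppose $\beta\le\sqrt m$, so that $\beta\le b$. Lemma 1 gives $|u|\lesssim\beta\rho$. For distinct $i,j\in D_r$, the variable $\Delta_i\Delta_jA_r$ is a conditional average of mixed second differences of $f$ at $S_r$. The increments have sup norm at most $1/m$, so $|\Delta_i\Delta_jA_r|\le8\beta^2H/m^2$. Applying Rio's inequality to both sums in (8) gives
$$\|A_r\|_p\lesssim pm\cdot\sqrt p\,\beta^2\rho/m^2.$$

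Suppose instead that $\beta>\sqrt m$, so that $b^2=m$. The regret bound gives $|u|\le m\,\mathbb EH\lesssim m\rho$ and $\|f(S)-\theta\|_p\lesssim\sqrt p\,\rho$. Since $m^{-1}\sum u(Z_i)$ is an orthogonal projection of $f(S)-\theta$, we also have $\mathbb Eu^2\lesssim m\rho^2$. Bernstein's inequality bounds the $L^p$ norm of this projection by $Cp\rho$. Thus $\|A_r\|_p\lesssim p\rho$.

For fixed $w$ with $\|w\|_\infty\le1$,
$$\|w^\top(g(S)-q)\|_p\lesssim\sqrt p\,b/\sqrt m.\tag{10}$$
This is immediate if $\beta>\sqrt m$. Otherwise one item changes $w^\top g(S)$ by at most $2\beta/m$, and Rio's inequality applies.

Finally, given the scoring items, $B_r$ is an average of $\ell$ independent centered terms. Apply Rio's inequality, and bound each term by (10) after conditioning on its held-out item. ∎

### B.3 Aggregation over repeated splits

Averaging reduces degenerate terms according to how often two items interact.

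**Lemma 3 (Pair-overlap inequality).** *Let the $F_r$ be bounded and degenerate. Suppose that, for all $i\ne j$, the indices $r$ with $\Delta_i\Delta_jF_r\not\equiv0$ have total weight at most $\Pi$. Then*
$$\Big\|\sum_r\omega_rF_r\Big\|_p\lesssim p^5\sqrt\Pi\,\max_r\|F_r\|_p.$$

*Proof.* We start with a tangent-sequence comparison (see [22]). Let $y_i,y_i'\ge0$ be bounded and adapted, with the same conditional law given the past. Write $Y,Y'$ for their sums and $Y_i=\sum_{j\le i}y_j$. For $n\ge1$,
$$\mathbb EY^n=\sum_i\mathbb E[(Y_{i-1}+y_i')^n-Y_{i-1}^n]\le n\,\mathbb E[Y'(Y+Y')^{n-1}]\le n\|Y'\|_n(\|Y\|_n+\|Y'\|_n)^{n-1}.$$
Either $\|Y\|_n\le n\|Y'\|_n$, or the last factor is at most $e\|Y\|_n^{n-1}$. In both cases
$$\|Y\|_n\le en\|Y'\|_n.\tag{11}$$

Let $X'$ be an independent copy of the items. For degenerate $F$, obtain $d_i'$ and $d_{ij}'$ from (8) by replacing $X_i$ with $X_i'$. Put $Q(F)^2=\sum_{j<i}(d_{ij}')^2$. Consider the four norms
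$$\|F\|_p,\qquad\Big\|\big(\textstyle\sum_id_i^2\big)^{1/2}\Big\|_p,\qquad\Big\|\big(\textstyle\sum_i(d_i')^2\big)^{1/2}\Big\|_p,\qquad\|Q(F)\|_p.$$

- The first two agree within a factor $p$, by Burkholder's inequality.
- The middle two agree within a factor $C\sqrt p$. Indeed, $d_i^2$ and $(d_i')^2$ have the same law given $(X_{<i},X'_{<i})$, so (11) applies in both directions with $n=p/2$.
- The last two agree within a factor $p$. The vector $(d_i')_i$ is the terminal value of an $\mathbb R^M$-valued martingale in the filtration $\sigma(X',X_{\le j})$. It starts at zero and has increments $(d_{ij}'\mathbf 1\{i>j\})_i$, so Burkholder's inequality applies.

Thus $\|F\|_p$ and $\|Q(F)\|_p$ agree within a factor $Cp^{5/2}$.

The map $F\mapsto d_{ij}'$ is linear and vanishes when $\Delta_i\Delta_jF\equiv0$. Cauchy–Schwarz, applied for each pair $(i,j)$, gives
$$Q\Big(\sum_r\omega_rF_r\Big)^2\le\Pi\sum_r\omega_rQ(F_r)^2.$$
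Take $L^{p/2}$ norms and use the norm comparison on both sides. ∎

**Proof of (5).** The variable $\Delta_i\Delta_jA_r$ vanishes unless both items lie in $D_r$. For these terms we may take $\Pi=\kappa m^2/M^2$. Given the scoring items, $B_r$ is additive, so $\Delta_i\Delta_jB_r$ vanishes unless at least one item lies in $D_r$. For these terms, (7) lets us take $\Pi=4\kappa m/M$.

By (9) and Lemmas 2 and 3, the left side of (5) is at most
$$Cp^5\sqrt M\Big(\frac mM\cdot\frac{p^{3/2}b^2\rho}m+\sqrt{\frac mM}\cdot\frac{pb}{\sqrt{mM}}\Big)\lesssim p^7\delta.\qquad∎$$

Lemma 2 and (7) also give
$$|\psi_i|\lesssim\sqrt M\,\delta,\qquad\|\psi_i\|_2\lesssim b\rho.\tag{12}$$

### B.4 Consistency of the computable contributions

**Lemma 4.** *Use (3) with $m\ge M/\kappa$ and $\beta\le\sqrt m$, or use (4) with a single score table and $m\le M/3$. Then*
$$\Big\|\Big\{\frac1M\sum_i\big(\widehat\psi_i-\bar{\widehat\psi}-\psi_i\big)^2\Big\}^{1/2}\Big\|_p\lesssim p^7\delta.$$

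*Proof.* By (12) and Rio's inequality, the average of the $\psi_i$ has $L^p$ norm at most $C\sqrt p\,\delta$. It therefore suffices to prove the bound without $\bar{\widehat\psi}$.

*Derivative contributions.* We compare (2) and (3) within one split. For a held-out item,
$$g(S)^\top(Z_i-T)-v(Z_i)=(g(S)-q)^\top(Z_i-\mu)-g(S)^\top(T-\mu).$$
By (10), Rio's inequality and (7), this has $L^p$ norm at most $C\sqrt p\,\delta$.

For a scoring item, first replace $T^\top Dg(S)$ by $\mu^\top Dg(S)=Df(S)$. The error is an average of $\ell$ conditionally independent centered terms bounded by $2\beta$. Its norm is at most $C\sqrt p\,\delta$.

Next let $S^-=S-Z_i/m$, which is independent of $Z_i$, and let $\phi(s,z)=Df(s)[z-\mu]$. Taylor expansion at $S^-$ and Lemma 1 give
$$|u(z)-\mathbb E\phi(S^-,z)|\lesssim\beta^2\rho/m,\qquad|\phi(S,Z_i)-\phi(S^-,Z_i)|\lesssim\beta^2H/m.$$
For fixed $z$, replacing one item changes $\phi(S^-,z)$ by at most $C\beta^2H/m$. Rio's inequality then yields
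$$\|\phi(S^-,z)-\mathbb E\phi(S^-,z)\|_p\lesssim p\beta^2\rho/\sqrt m\lesssim p\delta.$$
Together these bounds give $\|Df(S)[Z_i-\mu]-u(Z_i)\|_p\lesssim p\delta$.

Average this over the scoring items. Since $\|m^{-1}\sum u(Z_i)\|_p\lesssim\sqrt p\,\delta$, we obtain $\|Df(S)[S-\mu]\|_p\lesssim p\delta$. Hence $\|\widehat\psi_i-\psi_i\|_p\lesssim p\delta$ for every $i$. Minkowski's inequality completes this case.

*Swap contributions.* Partition the items uniformly at random into sets $I,I',I''$, where $|I|=|I'|=n=\lfloor M/3\rfloor$. Each set has at least $M/4$ items. Let $V$ be the SIREN estimator that averages over all $m$-subsets of $I$ and always holds out $I'$. This design satisfies Assumption 1 with $\kappa=16$. By (5), for each partition,
$$V=\theta+\frac1n\sum_{k\in I}u(Z_k)+\frac1n\sum_{k\in I'}v(Z_k)+\mathcal R,\qquad\|\mathcal R\|_p\lesssim p^7\delta/\sqrt M.$$

Let $\mathbb E_*$ average over the partition with the data held fixed. By symmetry,
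$$\mathbb E_*[V\mid i\in I'']=Y_i^0,\qquad\mathbb E_*[V\mid i\in I]=Y_i^0+\widehat u_i/n,\qquad\mathbb E_*[V\mid i\in I']=Y_i^0+\widehat v_i/n.$$
Substituting the expansion of $V$ gives
$$\widehat u_i=u(Z_i)-\frac1{M-1}\sum_{k\ne i}u(Z_k)+n\big(\mathbb E_*[\mathcal R\mid i\in I]-\mathbb E_*[\mathcal R\mid i\in I'']\big).\tag{13}$$
The same identity holds for $\widehat v_i$, with $v$ and $I'$ in place of $u$ and $I$. The middle term of (13) has $L^p$ norm at most $C\sqrt p\,\delta$.

For $J\in\{I,I',I''\}$, the covariance matrix of $(\mathbf 1\{i\in J\})_i$ has operator norm at most one. Therefore
$$\sum_i\operatorname{Cov}_*(\mathbf 1\{i\in J\},\mathcal R)^2\le\mathbb E_*\mathcal R^2.$$
Each membership probability is at least $1/4$, so
$$\sum_i\big(\mathbb E_*[\mathcal R\mid i\in J]-\mathbb E_*\mathcal R\big)^2\le16\,\mathbb E_*\mathcal R^2.$$
The mean square over $i$ of the last term in (13) is thus at most $CM\,\mathbb E_*\mathcal R^2$. By Minkowski's inequality, this has $L^{p/2}$ norm at most $C(p^7\delta)^2$. The coefficients in (4) are at most $2\kappa$, which proves the claim.

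Monte Carlo evaluation adds at most $C\sqrt{p/M}\lesssim\sqrt p\,\delta$ in $L^p$ to each contribution. ∎

### B.5 Multiplier bootstrap validity

**Proof of Theorem 2.** We follow the smoothing and interpolation method of [23].

We may assume that $\varepsilon$ is smaller than a suitable constant, since otherwise the claims are trivial. When $m\ge M/\kappa$, this forces $\beta\le\sqrt m$ by (7), so Lemma 4 applies. The preceding moment bounds extend to contrasts by the triangle inequality.

Divide coordinate $j$ by $\Omega_{jj}^{1/2}$ and append the negatives of all coordinates. Rectangles become orthants $\{x\le y\}$ in $\mathbb R^{2d}$. We keep the same symbols for the transformed vectors. Put
$$\xi_i=\boldsymbol\Psi_i/\sqrt M,\qquad \mathbf W=\sum_i\xi_i,\qquad L=\log(8d),\qquad h=\varepsilon^{1/4}/\sqrt L.$$
Then $\sum_i\mathbb E\xi_{ij}^2=1$. By (12), $\|\xi_i\|_\infty\le\lambda:=C\varepsilon/L^9\le h/L$.

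*Smoothing.* Let $F(x)=(h/L)\log\sum_je^{L(x_j-y_j)/h}$. Let $\varphi=\Theta(F/h)$, where $\Theta$ is a fixed smooth nonincreasing function equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Then
$$\mathbf 1\{x\le y\}\le\varphi(x)\le\mathbf 1\{x\le y+2h\mathbf 1\}.$$
With $U_{jkl}(x)=\sup_{\|z\|_\infty\le2h/L}|\partial_{jkl}\varphi(x+z)|$, we have
$$\sum_{j,k}|\partial_{jk}\varphi|\lesssim L/h^2,\qquad\sum_{j,k,l}U_{jkl}\lesssim L^2/h^3.\tag{14}$$
To see this, note that a derivative of $F$ of order $n\le3$ is bounded by $(L/h)^{n-1}$ times a polynomial in the softmax weights with nonnegative coefficients. These polynomials sum to at most six over the indices. A shift of size $2h/L$ changes each weight by a factor of at most $e^4$. The chain rule then gives (14).

*Gaussian approximation.* Take $\mathbf G$ independent of the data and set $\mathbf W_t=\sqrt t\,\mathbf W+\sqrt{1-t}\,\mathbf G$. Gaussian integration by parts gives
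$$2\frac d{dt}\mathbb E\varphi(\mathbf W_t)=\sum_i\mathbb E\Big[t^{-1/2}\xi_i^\top\nabla\varphi(\mathbf W_t)-\big\langle\mathbb E\xi_i\xi_i^\top,\nabla^2\varphi(\mathbf W_t)\big\rangle\Big].$$
Expand both terms at $\mathbf W_t-\sqrt t\,\xi_i$, which is independent of $\xi_i$. The gradient term has mean zero, and the Hessian terms cancel in expectation. Bound the third derivatives by their suprema within distance $\lambda$ of the expansion point. These suprema are independent of $\xi_i$ and are at most $U_{jkl}(\mathbf W_t)$. The display is therefore bounded in absolute value by
$$C\lambda\sum_{j,k,l}\mathbb EU_{jkl}(\mathbf W_t)\sum_i\mathbb E|\xi_{ij}\xi_{ik}|\lesssim\lambda L^2/h^3\lesssim\varepsilon^{1/4}.$$

Applying (5) with $p=L$ gives $\mathbb E\|\mathbf Z-\mathbf W\|_\infty\lesssim\varepsilon/L^2$. Hence $\mathbb P(\|\mathbf Z-\mathbf W\|_\infty>h)\lesssim\varepsilon^{3/4}$. By Nazarov's inequality, shifts of size $O(h)$ change Gaussian orthant probabilities by $O(\varepsilon^{1/4})$. This proves the first claim.

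*Bootstrap.* Let $\widehat\xi_i$ be the centered estimated contributions on the same scale. Lemma 4 and Bernstein's inequality, with $p=L$, show that both
$$\max_j\Big\{\sum_i(\widehat\xi_{ij}-\xi_{ij})^2\Big\}^{1/2}\qquad\text{and}\qquad\max_{j,k}\Big|\sum_i(\xi_{ij}\xi_{ik}-\mathbb E\xi_{ij}\xi_{ik})\Big|$$
have expectation at most $C\varepsilon/L^2$. With probability at least $1-C\varepsilon^{1/4}$, both are at most $\varepsilon^{3/4}/L^2$.

On this event, Cauchy–Schwarz shows that the covariance matrices of $\mathbf G^*$ and $\mathbf G$ differ entrywise by at most $C\varepsilon^{3/4}/L^2$. Interpolating between the two Gaussian laws and using (14) gives
$$|\mathbb E[\varphi(\mathbf G^*)\mid\text{data}]-\mathbb E\varphi(\mathbf G)|\lesssim\varepsilon^{3/4}/(Lh^2)=\varepsilon^{1/4}.$$
Nazarov's inequality and the first claim now give the second.

*Coverage.* Return to the original scale. On the same event, the bootstrap $(1-\alpha)$-quantile lies between the quantiles of $\|\mathbf G\|_\infty$ at levels $1-\alpha\pm C\varepsilon^{1/4}$. These two quantiles are deterministic, and $\|\mathbf G\|_\infty$ has a continuous law. The first claim then gives the coverage bound. ∎

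**Remark.** When $\beta\le\sqrt m$, these proofs use the selector only through the derivative bounds of Lemma 1. Hence (5) and Theorem 2 also hold, with $\delta=M^{-1/2}$, for fixed $K$ and any selector with bounded continuous first and second derivatives on $[0,1]^K$. The constants then depend on $K$ and on those bounds.

### B.6 A least favorable score family

The construction uses two *leaders* with opposite noise and a set of weaker *decoys*. There are enough decoys to compete for weight despite a quality gap of order $\rho$. Symmetry removes the first-order selection effect.

**Lemma 5.** *If $b\ge b_0$, there are single-table laws $P_x$, $|x|<1$, on at most $K$ artifacts with the following properties.*

1. *An item consists of a sign $\eta$ with mean $x$, and further coordinates independent of $\eta$ whose law does not depend on $x$.*
2. *The target $\theta(x)$ is even, and $\theta(M^{-1/2})-\theta(0)\ge c\delta/\sqrt M$.*
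3. *Under $P_0$ we have $u=0$. Under every $P_x$ we have $\sigma^2\ge1/64$.*

*Proof.* Take $b_0\ge16$, so that $b=\min\{\beta,\sqrt m\}$. An item has independent coordinates $(\eta,\zeta,\chi,J)$. Here $\zeta$ and $\chi$ are fair signs, and $J$ is uniform on $\{1,\dots,k\}$. The scores are
$$Z_\pm=\tfrac12+a+\tfrac18(\zeta\pm\eta),\qquad Z_w=\tfrac12+\tfrac18(\zeta+w_J\chi)\quad\text{for }w\in\{\pm1\}^k.$$
The integer $k$ and the gap $a\in[0,1/4]$ are chosen below. At $\tau=0$, log-sum-exp expressions are read as maxima and $\tanh(\beta y)$ as $\operatorname{sign}y$.

In **Case I**, where $b\rho\le5120$, we omit the decoys and take $a=0$. In **Case II**, where $b\rho>5120$, we use Steps 1 and 2.

*Step 1: the level of the decoys.* Put $\rho_k=k\tau+\sqrt{k/m}$. Choose the largest $k\ge1$ with $2^k\le K-2$ and $\rho_k\le1/8$. Such a $k$ exists because $b\rho\le\log K+\sqrt{\log K}$ and $\rho_1\le2/b$. By maximality, either $\log K\le3k$ or $\rho_k\ge\rho_{k+1}/2>1/16$. In both cases $\rho_k\ge\rho/16$.

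For a scoring sample, define
$$y_w=\frac1m\sum_iw_{J_i}\chi_i,\qquad\Gamma=\tau\log\sum_we^{\beta y_w/8},\qquad\gamma=\mathbb E\Gamma.$$
The sum $N=\sum_i\mathbf 1\{J_i=1\}\chi_i$ has $\mathbb EN^2=m/k$ and $\mathbb EN^4\le4(m/k)^2$. Hölder's inequality gives $\mathbb E|N|\ge\frac12\sqrt{m/k}$. Hence
$$\tfrac12\sqrt{k/m}\le\mathbb E\max_wy_w=\tfrac km\,\mathbb E|N|\le\sqrt{k/m}.$$
Also $0\le\Gamma-\max_wy_w/8\le k\tau\log2$. Since the $y_w$ average to zero, Jensen's inequality gives $\Gamma\ge k\tau\log2$. It follows that
$$10/b\le\rho/512\le\rho_k/32\le\gamma\le\rho_k\le1/8.$$

One item changes $\Gamma$ by at most $1/(4m)$, so the Efron–Stein inequality gives $\operatorname{Var}\Gamma\le1/(64m)$. Let $\Xi$ be an independent standard logistic variable. Then $\operatorname{Var}(\Gamma+\tau\Xi)\le4/b^2$, and Chebyshev's inequality gives
$$\mathbb P(|\Gamma+\tau\Xi-\gamma|\le4/b)\ge3/4.\tag{15}$$

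*Step 2: the gap.* Let $\bar\eta$ be the scoring mean of $\eta$, and define
$$\Lambda(y)=\tau\log(2\cosh(\beta y/8)),\qquad W(y)=\mathbb P(\Gamma+\tau\Xi\le a+\Lambda(y)).$$
Then $\mathbb E[g_++g_-\mid\bar\eta]=W(\bar\eta)$. At $\tau=0$ we exclude the finitely many values of $a$ that allow a tie between a leader and a decoy. The function $W$ is even and nondecreasing in $|y|$.

Set $y_1=m^{-1/2}$ and $y_2=2m^{-1/2}$. We have $0\le\Lambda(y_1)\le\Lambda(y_2)\le1/b$ and
$$\Lambda(y_2)-\Lambda(y_1)\ge\tfrac18y_1\tanh(\beta y_1/8)\gtrsim b/m.$$
Average over $a$ uniform on $[\gamma-5/b,\gamma+4/b]$. By (15) and Fubini's theorem, the average of $W(y_2)-W(y_1)$ is at least $\frac b{12}\{\Lambda(y_2)-\Lambda(y_1)\}$. We can therefore fix an admissible $a$ with
$$W(y_2)-W(y_1)\gtrsim b^2/m,\qquad\rho/1024\le a\le1/4.\tag{16}$$

*Step 3: curvature of the target.* In Case I put $W\equiv1$. In both cases,
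$$\theta(x)=\tfrac12+a\,\mathbb E_xW(\bar\eta)+\tfrac x8\,\mathbb E_x[W(\bar\eta)\tanh(\beta\bar\eta/8)].\tag{17}$$
This is even in $x$.

Take $x=M^{-1/2}$. The likelihood ratio of the scoring sample against $P_0$ is
$$(1-x^2)^{m/2}\exp(m\bar\eta\operatorname{artanh}x),$$
and $(1-x^2)^{m/2}\ge1/2$. Taking its odd part shows that the last term of (17) is at least
$$\frac{mx^2}{16}\,\mathbb E_0[\bar\eta\,W(\bar\eta)\tanh(\beta\bar\eta/8)]\ge0.$$
For large $b_0$, the central limit theorem bounds both $\mathbb P_0(|\bar\eta|\le y_1)$ and $\mathbb P_0(|\bar\eta|\ge y_2)$ below by a universal constant. In Case I, the last display is therefore at least $cb/M\gtrsim b^2\rho/M$.

In Case II, use the even part $\mathcal E(y)=(1-x^2)^{m/2}\cosh(my\operatorname{artanh}x)$. It increases in $|y|$, and $\mathcal E(y_2)-\mathcal E(y_1)\ge\frac34mx^2$. Writing a covariance in terms of two independent copies gives
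$$\mathbb E_xW-\mathbb E_0W=\operatorname{Cov}_0(W,\mathcal E)\gtrsim\{W(y_2)-W(y_1)\}\{\mathcal E(y_2)-\mathcal E(y_1)\}\gtrsim b^2/M.\tag{18}$$
Since $a\gtrsim\rho$ and $b^2\rho/M=\delta/\sqrt M$, property 2 follows.

*Step 4: first-order terms.* Under $P_0$ we have $f(S)=\frac12+a(g_++g_-)$. This is constant in Case I, and it is a function of $(|\bar\eta|,\Gamma)$ in Case II. By symmetry under sign changes and permutations of $\{1,\dots,k\}$, the law of this pair given the first item does not depend on that item. Hence $u=0$.

For every $x$, the selector ignores the common shift $\zeta/8$. Thus $\psi_i$ equals $(M\pi_i'/\ell)\zeta_i/8$ plus a term independent of $\zeta_i$. The numbers $M\pi_i'/\ell$ average to one, so $\sigma^2\ge1/64$. ∎

### B.7 Lower bounds

Let $\mathcal L_t=\prod_{i\le M}(1+t\eta_i/\sqrt M)$ be the full-sample likelihood ratio of $P_{t/\sqrt M}$ against $P_0$.

**Proof of (6).** The variable $\mathcal Q=(\mathcal L_1+\mathcal L_{-1})/2-1$ is a linear combination of products of at least two distinct $\eta_i$. Under $P_0$ it is therefore orthogonal to every sum $\sum_i\phi_i(X_i)$, and $\mathbb E_0\mathcal Q^2\le e-1$. Unbiasedness and Lemma 5 give
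$$\mathbb E_0\big[\sqrt M(\widetilde\theta-\theta(0))\,\mathcal Q\big]=\sqrt M\{\theta(M^{-1/2})-\theta(0)\}\ge c\delta.$$
Cauchy–Schwarz proves (6). This completes the proof of Theorem 1. ∎

**Proof of Theorem 3.** Since $b^2\ge\delta\sqrt M\to\infty$, Lemma 5 applies for large $M$. Under $P_0$ we have $u=0$, so $|\psi_i|\le\kappa$. By (5) and $\inf\delta>0$, the variable
$$\widetilde V_M=\sqrt M(\widetilde\theta-\theta(0))/\delta$$
is bounded in $L^2$. This is the asserted error rate.

*The limit experiment.* Put $G_M=M^{-1/2}\sum_i\eta_i$ and
$$h_M(t)=\sqrt M\{\theta(t/\sqrt M)-\theta(0)\}/\delta=\mathbb E_0[\widetilde V_M\mathcal L_t].$$
For each $t$, we have $\log\mathcal L_t=tG_M-t^2/2+o_{\mathbb P}(1)$, and $\mathcal L_t$ is bounded in $L^4$. Pass to a subsequence along which $(\widetilde V_M,G_M)$ converges in law under $P_0$. By uniform integrability, $h_M(t)$ converges to a finite limit $h(t)$ for every $t$. Lemma 5 gives
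$$h(0)=0,\qquad h(1)=h(-1)>0.\tag{19}$$

For the given estimator, set $V_M=\sqrt M(\widehat\theta-\theta(0))/\delta$. This sequence is tight. Along a further subsequence, $(V_M,G_M)$ converges in law to a pair $(V,G)$ with $G\sim N(0,1)$. By Le Cam's third lemma, under $P_{t/\sqrt M}$ the scaled error $V_M-h_M(t)$ converges to the law of $V-h(t)$ under the measure with density $e^{tG-t^2/2}$.

*Part (a).* Suppose normality holds for every $t$. Each limit above is then $N(0,\nu(t))$ for some finite $\nu(t)\ge0$. Therefore
$$\log\mathbb Ee^{sV+tG}=t^2/2+s\,h(t)+s^2\nu(t)/2\qquad(s,t\in\mathbb R).$$
The left side is jointly convex. Replace $s$ by $ns$, divide by $n^2$ and let $n\to\infty$. This shows that $s^2\nu(t)$ is jointly convex.

For any $t,t'$ and $\lambda\in(0,1)$, we can write $(\lambda,t')=\lambda(1,t)+(1-\lambda)(0,t'')$ for some $t''$. Convexity gives $\lambda^2\nu(t')\le\lambda\nu(t)$. Letting $\lambda\uparrow1$ shows that $\nu$ is constant.

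It follows that $t^2/2+s\,h(t)$ is convex in $t$ for every $s$. Letting $s\to-\infty$ shows that $h$ is concave. This contradicts (19).

*Part (b).* Suppose one estimate of the error law is consistent for every $t$. By contiguity, it also remains close to the $P_0$ error law when the data come from $P_{t/\sqrt M}$. All the limiting error laws therefore coincide.

Fix $s$ near zero, so that $\mathbb Ee^{\mathrm isV}\ne0$, and define the entire function
$$\Phi(z)=\mathbb E\big[e^{\mathrm isV+zG-z^2/2}\big]\big/\,\mathbb Ee^{\mathrm isV}.$$
For real $t$ and $y$,
$$\Phi(t)=e^{\mathrm ish(t)},\qquad|\Phi(t+\mathrm iy)|\le e^{y^2/2}/|\mathbb Ee^{\mathrm isV}|.$$
The identity theorem gives $\Phi(z)\overline{\Phi(\bar z)}=1$, so $\Phi$ has no zeros. It has order at most two. Hadamard's factorization theorem therefore gives
$$\Phi(z)=\exp\{\mathrm i(\alpha_1z+\alpha_2z^2)\},$$
where $\alpha_1,\alpha_2$ are real because $|\Phi|=1$ on the real line.

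Since $|\Phi(t+\mathrm i)|=e^{-\alpha_1-2\alpha_2t}$ is bounded in $t$, we have $\alpha_2=0$. Thus $e^{2\mathrm ish(1)}=\Phi(1)\Phi(-1)=1$ for all small $s$. This forces $h(1)=0$, which again contradicts (19). ∎

**Proof of Theorem 4.** By (5), (7) and (12),
$$\sqrt M\,\|\widetilde\theta-\theta\|_2\le\sigma+C\delta\lesssim b\rho.$$
Chebyshev's inequality gives the interval.

For the lower bounds, we find a family with $\theta(x)-\theta(0)\gtrsim b\rho x$ at $x=M^{-1/2}$. If $b<b_0$ or $b\rho\le5120$, then $b\rho$ is bounded. A single artifact with score $\frac12+\eta/8$ then suffices.

Otherwise, use Case II of Lemma 5 without the leader $Z_-$. Now $\Lambda(y)=y/8$, and $W$ is nondecreasing on $\mathbb R$. Step 2 gives a gap $a\gtrsim\rho$ with $W(y_2)-W(y_1)\gtrsim b/\sqrt m$. The scoring likelihood ratio increases in $\bar\eta$, and it rises by at least $\sqrt m\,x/2$ between $y_1$ and $y_2$. The covariance argument in (18), with the events $\{\bar\eta\le y_1\}$ and $\{\bar\eta\ge y_2\}$, gives $\mathbb E_xW-\mathbb E_0W\gtrsim bx$. Hence
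$$\theta(x)-\theta(0)=a(\mathbb E_xW-\mathbb E_0W)+\tfrac x8\,\mathbb E_xW\gtrsim b\rho x.$$

In both families, the two sample laws are at total variation distance at most $\frac12\|\mathcal L_1-1\|_2\le\frac12\sqrt{e-1}<2/3$. Le Cam's two-point argument gives the risk bound. Under $P_0$, an interval with 95% coverage contains both targets with probability at least $0.9-2/3$. This gives the bound on expected length. ∎
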